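# Complexity plus Agreement for Many Views

Claude

*Autonomous unpublished manuscript*

## Selecting All Co-regularization Parameters in Polynomial Time

**Abstract.** Co-regularization with $V$ views has $O(V^2)$ penalty weights, and its validation error is not convex in them. We give a polynomial-time procedure that competes with every choice $\theta$ of these weights, for arbitrary kernels and arbitrarily dependent views. Its error is at most a constant times the usual bias–variance bound for $\theta$, plus a term of order $(1+|\theta|\log(1+V|\theta|))/l$, where $|\theta|$ is the total weight and $l$ the number of labels. The number of parameters thus enters only through a logarithm. When some unknown weighting of the views has exact agreement and a spectral gap, the number of labels needed falls from the dimension of a view to about its square root. Under the noisy XOR hypothesis, polynomial time allows neither a smaller power of $|\theta|$, nor a smaller power of the dimension, nor a comparison with arbitrary predictors.

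## 1 Introduction

When an object is described by several views, one can train a predictor on each view and penalize their disagreement on unlabeled data. This is co-regularization (Sindhwani et al., 2005; Ding et al., 2022). For fixed penalty weights, the resulting reduction in complexity is well understood (Rosenberg & Bartlett, 2007; Kakade & Foster, 2007; Sindhwani & Rosenberg, 2008). With many views, however, one rarely knows which pairs should agree, or how strongly.

Two questions were raised in (Maillard & Vayatis, 2009): (i) what role the number $V$ of views plays, and (ii) how the $O(V^2)$ weights should be selected. That paper computes the Rademacher complexity for each fixed choice and proposes a computable stability criterion. The criterion does not involve the labels, so it cannot tell useful agreement from harmful agreement. No risk bound is given for the selected weights.

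Later work on tuning leaves question (ii) open. The oracle inequalities of (Feng & Simon, 2019) have a remainder linear in the number of parameters, here $V^2/l$ for $l$ labels. They also require a global minimizer of a nonconvex validation error. The bounds for tuning across tasks in (Le et al., 2026; Nguyen & Nguyen, 2026) likewise grow with the number of parameters. Aggregation tunes a single quadratic penalty at constant cost (Bellec & Yang, 2019), but it needs a list of candidates, and a grid is exponentially long here. Multiple kernel learning is convex and has logarithmic cost (Lanckriet et al., 2004; Cortes et al., 2010) because the kernel is linear in the weights. In co-regularization it is the penalty that is linear in them.

We answer both questions with one procedure. It runs in polynomial time and satisfies

$$\text{error}\ \lesssim\ \inf_{\theta\ge0}\Big\{\mathrm{Pen}_\theta(f^\circ)+\frac{D(\theta)+1+|\theta|\log(1+V|\theta|)}{l}\Big\}.$$

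Here $f^\circ$ collects the best single-view predictors, $\mathrm{Pen}_\theta(f^\circ)$ is their weighted disagreement, and $D(\theta)$ is the effective dimension left by the penalty. The quantity $\mathrm{Pen}_\theta(f^\circ)+D(\theta)/l$ is the usual guarantee for a learner who is told $\theta$. To our knowledge, this is the first global polynomial-time guarantee for tuning an arbitrary family of such penalties.

The procedure does not follow the gradient of the validation error. It follows that gradient *with the inverse Hessian removed*, in an inner product computed from the unlabeled data. Removing the inverse Hessian was proposed in (Luketina et al., 2016) as a computational shortcut, without a convergence guarantee. We show that it reduces the nonconvex problem to online linear optimization.

The remaining tools are known. Multiplicative updates come from (Kivinen & Warmuth, 1997; Cesa-Bianchi et al., 2007), and their use on Lagrange multipliers is surveyed in (Arora et al., 2012). The polynomial that handles heavy tails comes from (Catoni, 2012). A square root of the dimension also appears in (Kong & Valiant, 2018), for estimating how well one linear class fits. Our first lower bound builds on the link between XOR equations and rank-one tensors in (Barak & Moitra, 2016).

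Section 2 fixes the setting. Section 3 gives the procedure and its main property. Section 4 derives risk bounds, and Section 5 gives the lower bounds. Proofs are in the appendix.

## 2 Setup for Multi-view Parameter Selection

**Data.** The points $x_1,\dots,x_n$ are fixed, and each has $V$ views. Functions on the sample carry the inner product $\langle g,h\rangle_n=\frac1n\sum_i g(x_i)h(x_i)$. We observe $l$ i.i.d. pairs $(X_t,Y_t)$, with $X_t$ uniform on the sample and $|Y_t|\le1$. We write $y(x_i)=\mathbb E[Y_t\mid X_t=x_i]$.

This covers the model of $n$ i.i.d. examples of which $l$ are labeled. Given all $n$ examples, the labeled ones form a uniformly random subset, from which $l$ draws with replacement can be simulated.

**Predictors.** View $v$ has an RKHS with norm $\|\cdot\|_v$ and a base parameter $\lambda_v\ge0$. Let $\mathcal L_v$ be the span of its kernel sections at the sample points, with the Hilbert norm $|h|_v^2=\|h\|_n^2+\lambda_v\|h\|_v^2$. For $f=(f^{(1)},\dots,f^{(V)})\in\mathcal L=\prod_v\mathcal L_v$, set

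$$\|f\|^2=\frac1V\sum_v|f^{(v)}|_v^2,\qquad \phi_f=\frac1V\sum_v f^{(v)}.$$

The inner product of $\|\cdot\|$ is written $\langle\cdot,\cdot\rangle$. Note that $\|\phi_f\|_n\le\|f\|$.

**Definition 1 (Target).** Let $S_vg$ be the minimizer of $\|h-g\|_n^2+\lambda_v\|h\|_v^2$ over $h\in\mathcal L_v$. The target is $f^\circ=(S_1y,\dots,S_Vy)$, and $\phi^\circ=\phi_{f^\circ}$.

Thus $f^\circ$ is what the views would learn separately from all the labels. The quantity $\|f-f^\circ\|^2$ is the excess regularized square risk of $f$, averaged over the views. Each labeled example defines $\xi_t\in\mathcal L$ by

$$\langle\xi_t,f\rangle=Y_t\,\phi_f(X_t)\quad\text{for all }f\in\mathcal L.$$

The normal equations give $\mathbb E\xi_t=f^\circ$. The unlabeled data are what make $\xi_t$ computable.

**Penalties.** We are given nonnegative quadratic forms $q_1,\dots,q_m$ on $\mathcal L$. For $\theta\in\mathbb R_+^m$, let $\mathrm{Pen}_\theta=\sum_j\theta_jq_j$ and $|\theta|=\sum_j\theta_j$. Our only requirement is a normalization.

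*Assumption A1:* For each $j$ there is a probability vector $(\pi_{jv})_v$ such that $\sqrt{q_j(f)}\le\sum_v\pi_{jv}|f^{(v)}|_v$ for all $f$.

It holds for the three kinds of terms in (Maillard & Vayatis, 2009):

- agreement, $\frac14\|f^{(v)}-f^{(v')}\|_n^2$, which we measure on all $n$ points;
- smoothness, $\langle f^{(v)},L^{(v')}f^{(v)}\rangle_n$, for graph Laplacians scaled to operator norm at most 1;
- additional complexity, $\lambda_v\|f^{(v)}\|_v^2$.

Together these give $m\le2V^2$ penalties. Co-regularization computes

$$[1]\qquad \operatorname*{argmin}_{f\in\mathcal L}\ \{F(f)+\mathrm{Pen}_\theta(f)\},$$

where $F$ is a convex coercive function containing the loss and the base complexity term.

**Definition 2 (Effective dimension and cost of the weights).** We set

$$D(\theta)=\frac1n\sum_{i=1}^n\sup\{\phi_f(x_i)^2:\|f\|^2+\mathrm{Pen}_\theta(f)\le1\},$$

$$\mathrm{Ent}(\theta)=1+\sum_j\theta_j\big(\log(m\theta_j)-1\big),\qquad\text{with }0\log0=0.$$

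The number $N=D(0)=\frac1V\sum_v\operatorname{tr}S_v$ is the average effective dimension of a view. We have $0\le\mathrm{Ent}(\theta)\le1+|\theta|\log(1+m|\theta|)$.

## 3 Agreement-Based Parameter Selection

### 3.1 Theoretical Selection Rule

Let $\mathcal C=\{f:q_j(f)\le1\text{ for all }j\}$, and define

$$z_j(f,\xi)=\tfrac14\langle\nabla q_j(f),f-\xi\rangle.$$

The number $z_j(f,f^\circ)$ is positive when moving $f$ towards the target would decrease penalty $j$. One label estimates it without bias, and with a variance that does not depend on the dimension.

**Lemma 1.** *Under (A1), $f^\circ\in\mathcal C$, and $\mathbb E\,z_j(f,\xi_1)^2\le q_j(f)$ for all $f\in\mathcal C$ and all $j$.*

The next inequality is what removes the nonconvexity.

**Lemma 2.** *Let $w\in\mathbb R_+^m$, and let $f$ minimize $F+\mathrm{Pen}_w$ over $\mathcal C$. Then for every $\theta\in\mathbb R_+^m$,*

$$F(f)+\mathrm{Pen}_\theta(f)-F(f^\circ)-\mathrm{Pen}_\theta(f^\circ)\ \le\ 4\sum_j(\theta_j-w_j)\,z_j(f,f^\circ).$$

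Suppose that $z_j(f,f^\circ)\le0$ for all $j$, with equality when $w_j>0$. Then $f$ is at least as good as the target in *every* objective [1] at once. We need this only on average, and the right-hand side is linear in $\theta-w$. It can therefore be controlled as a regret.

### 3.2 Empirical Selection Procedure

Let $l=2T$. Examples $T+1,\dots,2T$ are used to build $F$. The first $T$ are used as follows.

- Fix $\eta\in(0,1/8)$, and set $w_{1,j}=1/m$ for all $j$.
- For $t=1,\dots,T$:
  - compute $f_t\in\operatorname{argmin}_{f\in\mathcal C}\{F(f)+\mathrm{Pen}_{w_t}(f)\}$;
  - for each $j$, let $z_{t,j}=z_j(f_t,\xi_t)$ and
$$w_{t+1,j}=w_{t,j}\Big(1+\eta z_{t,j}+\frac{\eta^2}2\big(z_{t,j}^2-q_j(f_t)\big)\Big).$$
- Output $\hat f=\frac1T\sum_tf_t$ and $\hat\phi=\phi_{\hat f}$.

For the agreement of views $v$ and $v'$, with $\delta=f_t^{(v)}-f_t^{(v')}$, the statistic is

$$z_{t,j}=\tfrac18\Big(\|\delta\|_n^2-Y_t\,\big[(S_v-S_{v'})\delta\big](X_t)\Big).$$

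The weight of a pair grows when the labels fail to account for its current disagreement.

**Theorem 1 (Comparison with all weights).** *Under (A1), conditionally on $F$, for every $\theta\in\mathbb R_+^m$,*

$$\mathbb E\big[F(\hat f)+(1-8\eta)\mathrm{Pen}_\theta(\hat f)\big]\ \le\ F(f^\circ)+\mathrm{Pen}_\theta(f^\circ)+\frac{4\,\mathrm{Ent}(\theta)}{\eta T}.$$

*For $\epsilon\le1$, solving step $t$ only to accuracy $\epsilon^2/(16(1+|w_t|))$ adds at most $\epsilon$ to the right-hand side.*

Each step is a convex program in at most $nV$ variables, and $|\log w_{t,j}|\le\log m+T\log(3n)$. The procedure therefore runs in polynomial time whenever $F$ and its subgradients can be evaluated efficiently.

The proof of the displayed inequality does not use that the penalties are quadratic. It applies to any nonnegative, differentiable, convex penalties for which the conclusion of Lemma 1 holds.

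## 4 Excess Risk Bounds

### 4.1 Oracle Inequalities

We take $\eta=1/16$ and consider the two forms of loss in (Maillard & Vayatis, 2009).

**Theorem 2 (Excess risk).** *Assume (A1).*

*(a) Let $F(f)=\|f\|^2-\frac2T\sum_{t>T}Y_t\phi_f(X_t)$. Then*

$$\mathbb E\|\hat\phi-\phi^\circ\|_n^2\le\mathbb E\|\hat f-f^\circ\|^2\le\inf_{\theta\ge0}\Big\{2\,\mathrm{Pen}_\theta(f^\circ)+\frac{11D(\theta)+171\,\mathrm{Ent}(\theta)}l\Big\}.$$

*(b) Let all $\lambda_v>0$, and put $\Omega_\theta(f)=\frac1V\sum_v\lambda_v\|f^{(v)}\|_v^2+\mathrm{Pen}_\theta(f)$. Let the loss $\ell\ge0$ be convex and $\beta$-Lipschitz in its first argument, with $\ell(0,\cdot)\le1$. Write $R(\phi)=\mathbb E\,\ell(\phi(X),Y)$ and take $F(f)=\frac1T\sum_{t>T}\ell(\phi_f(X_t),Y_t)+\Omega_0(f)$. Then*

$$\mathbb E R(\hat\phi)-R(\phi^\circ)\le\inf_{\theta\ge0}\Big\{\Omega_\theta(f^\circ)+\frac{4\beta^2\bar D(\theta)+128\,\mathrm{Ent}(\theta)}l\Big\},$$

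*where $\bar D(\theta)=\frac1n\sum_i\sup\{\phi_f(x_i)^2:\Omega_\theta(f)\le1\}$.*

Up to a constant, $F$ in (a) is the regularized square loss averaged over the views, with its label-free part computed on all $n$ points. In (b), $\bar D(\theta)$ is the normalized trace that appears in the known Rademacher bounds for fixed $\theta$, evaluated on the whole sample.

Part (a) controls the RKHS norms too, so it extends beyond the sample. If a distribution $P$ satisfies $\|h\|_{L_2(P)}^2\le2|h|_v^2$ for all $v$ and $h\in\mathcal L_v$, then $\mathbb E\|\hat\phi-\phi^\circ\|_{L_2(P)}^2$ is at most twice the bound.

### 4.2 Label Complexity

*More agreement trades dimension against weight.* Scaling $\theta$ up decreases $D(\theta)$ and increases $|\theta|$. The following condition makes the balance explicit. It is a spectral counterpart of the expansion condition of (Balcan et al., 2005).

**Definition 3 (Gap).** A weighting $\omega\ge0$ with $|\omega|=1$ has a $(d,\gamma)$-gap if $\mathrm{Pen}_\omega(f)\ge\gamma\|f\|^2$ on a subspace of codimension at most $d$.

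**Corollary 1 (Square-root law).** *Suppose that some $\omega$ has a $(d,\gamma)$-gap and $\mathrm{Pen}_\omega(f^\circ)\le\epsilon$. Let $\Lambda=\log(e+m\sqrt{N/\gamma})$. The procedure of Theorem 2(a), which knows none of $\omega,d,\gamma,\epsilon$, satisfies*

$$\mathbb E\|\hat f-f^\circ\|^2\le\frac Cl\Big(d+1+\sqrt{N(\Lambda+l\epsilon)/\gamma}\Big),$$

*with a universal constant $C$.*

With exact agreement, about $d+\sqrt{N\Lambda/\gamma}$ labels suffice. The usual bound without agreement asks for $N$.

*Unreliable views.* The same result applies when only an unknown subset of the views is adequate. Let $P_v$ be the $\langle\cdot,\cdot\rangle_n$-orthogonal projection onto $\mathcal L_v$. Run the procedure on the single space $\sum_v\mathcal L_v$, with $\lambda=0$ and the $V$ penalties $q_v(h)=\|h-P_vh\|_n^2$. Each measures the disagreement between $h$ and the closest predictor of one view.

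**Corollary 2.** *Suppose that $y\in\mathcal L_v$ for all $v$ in an unknown set $G$. Suppose that some convex combination of $(P_v)_{v\in G}$ has at most $d$ eigenvalues above $1-\gamma$. Then, whatever the other views are,*

$$\mathbb E\|\hat\phi-y\|_n^2\le C\big(d+1+\sqrt{N\Lambda/\gamma}\big)/l,$$

*where now $N=\dim\sum_v\mathcal L_v$ and $m=V$.*

## 5 Computational Limits

One might hope to lower the power of $|\theta|$ in Theorem 2, at least when $V$ is small. One might also hope to evaluate the penalty at any predictor near $f^\circ$, as is possible when $\theta$ is known. We rule out both, conditionally on a standard hardness assumption.

For a uniformly random secret $s\in\{\pm1\}^{k\times r}$ and $a\in[r]^k$, let $\chi(a)=\prod_{p=1}^ks_{p,a_p}$. A *planted* example is $(a,\chi(a)\zeta)$, where $a$ is uniform and $\zeta$ is an independent sign of mean $1/2$. In a *null* example the label is an independent fair sign.

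*Assumption A2 (noisy XOR):* For every $\delta\in(0,1/2)$ there are arbitrarily large $k$ with the following property. No randomized algorithm running in time polynomial in $r$ distinguishes $\lceil r^{(1/2-\delta)k}\rceil$ planted examples from as many null examples, with advantage $1/10$ for all large $r$.

This is the $k$-partite form of the hypothesis originating in (Feige, 2002; Alekhnovich, 2003). It follows from the usual form by keeping the equations with one variable in each block. See (Kothari et al., 2017; Bangachev et al., 2024) for supporting evidence.

Below, a procedure receives rational kernel matrices, the $\lambda_v$ and the labeled examples. It may output any $\hat\phi\in\mathbb R^n$.

**Theorem 3 (Limits of polynomial time).** *Assume (A2), and fix $A\ge0$ and $\epsilon\in(0,1/2)$. Even with agreement penalties only, no polynomial-time procedure can guarantee, for all problems and all $l$, any one of the following upper bounds on $\mathbb E\|\hat\phi-\phi^\circ\|_n^2$:*

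*(a) $\ (V(d+1)/\gamma)^A\,N^{1/2-\epsilon}/l$, whenever some $\omega$ has a $(d,\gamma)$-gap and $\mathrm{Pen}_\omega(f^\circ)=0$;*

*(b) $\ (V\log n)^A\,\inf_\theta\big\{\mathrm{Pen}_\theta(f^\circ)+(D(\theta)+1+|\theta|^{1-\epsilon})/l\big\}$;*

*(c) $\ (V\log n)^A\,\inf_{\theta,f}\big\{\|f-f^\circ\|^2+\mathrm{Pen}_\theta(f)+(D(\theta)+1+\mathrm{Ent}(\theta))/l\big\}$.*

The obstruction is computational. In the hard problems, $V$ is at most an arbitrarily small power of $n$, and the only unknown is a partition of the views into groups that agree. Exhaustive search over at most $2^V$ secrets reaches any fixed accuracy with $O(V)$ labels.

*The logarithm is also needed*, regardless of running time. Split $n=dK$ points into $d$ blocks of size $K\ge\log(2d)$. For each block and each sign pattern on it, create the view of all functions proportional to that pattern on that block. Every $y\in\{\pm\rho\}^n$ then satisfies the hypotheses of Corollary 2, with $\gamma=1/d$, $N=n$ and $\Lambda=O(K)$. The corollary gives $O(dK/l)$. For $l\ge n$ and $\rho$ a small multiple of $\sqrt{n/l}$, Assouad's lemma (Tsybakov, 2009) gives a lower bound of the same order. Without $\Lambda$, the upper bound would be $O(d\sqrt K/l)$.

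## 6 Discussion and Conclusion

The $O(V^2)$ weights of co-regularization can be selected in polynomial time, without any independence assumption on the views. The cost in labels is the total weight of the best choice, times a logarithm. The quantity to minimize is therefore effective dimension plus agreement weight. Under (A2), the exponent of the second term is optimal.

Our bounds hold in expectation, and we have not proved high-probability versions. The method also uses that the target is linear in the labels. Theorem 3(c) shows that some restriction on the comparison predictor is necessary. Whether the single-view minimizers of other losses can serve as targets remains open.

## Appendix - Proofs

### Proof of Lemma 1

Let $B_j$ be the symmetric bilinear form of $q_j$. By Cauchy–Schwarz and (A1), the restriction of $B_j(f,\cdot)$ to the factor $\mathcal L_v$ has norm at most $\pi_{jv}\sqrt{q_j(f)}$ with respect to $|\cdot|_v$. Let $h_v\in\mathcal L_v$ represent this restriction. The definition of $\xi_1$ gives

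$$B_j(f,\xi_1)=Y_1\sum_vh_v(X_1),\qquad\Big\|\sum_vh_v\Big\|_n\le\sum_v|h_v|_v\le\sqrt{q_j(f)}.$$

Hence $\mathbb EB_j(f,\xi_1)^2\le q_j(f)$ for every $f$. Taking $f=f^\circ$ and using Jensen's inequality gives $q_j(f^\circ)^2\le q_j(f^\circ)$, so $f^\circ\in\mathcal C$.

For $f\in\mathcal C$, the variable $z_j(f,\xi_1)=\frac12(q_j(f)-B_j(f,\xi_1))$ has $L_2$ norm at most $\frac12(q_j(f)+\sqrt{q_j(f)})\le\sqrt{q_j(f)}$. The same representation gives $|z_j(f,\xi_1)|\le\sqrt n$. $\square$

### Proof of Lemma 2

For $\tau\in(0,1]$, the point $f+\tau(f^\circ-f)$ lies in $\mathcal C$. Optimality of $f$ and convexity of $F$ give

$$[2]\qquad0\le\tau\big(F(f^\circ)-F(f)\big)+\mathrm{Pen}_w\big(f+\tau(f^\circ-f)\big)-\mathrm{Pen}_w(f).$$

Dividing by $\tau$ and letting $\tau\to0$ yields $F(f)-F(f^\circ)\le-4\sum_jw_jz_j(f,f^\circ)$. Convexity of $q_j$ gives $q_j(f)-q_j(f^\circ)\le4z_j(f,f^\circ)$. Multiply the latter inequality by $\theta_j$ and add. $\square$

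### Proof of Theorem 1

*One update.* Fix $j$ and drop it from the notation. Let $\mathbb E_t$ denote expectation given $F$ and $\xi_1,\dots,\xi_{t-1}$. Write $q_t=q(f_t)\le1$ and $\bar z_t=\mathbb E_tz_t=z(f_t,f^\circ)$. Let $M_t$ be the factor multiplying $w_t$. Lemma 1 gives $|\bar z_t|\le1$ and

$$[3]\qquad\mathbb E_tM_t\le1+\eta\bar z_t.$$

The polynomial $\psi(x)=1+x+x^2/2$ satisfies $\psi\ge1/2$ and $\psi(x)\psi(-x)=1+x^4/4\ge1$. Thus $\log\psi(x)\ge-\log\psi(-x)\ge x-x^2/2$. Moreover,

$$M_t=\psi(\eta z_t)-\eta^2q_t/2\ \ge\ \psi(\eta z_t)(1-\eta^2q_t)\ \ge\ 1/3.$$

Since $\log(1-x)\ge-3x/2$ on $[0,1/64]$, Lemma 1 also gives

$$[4]\qquad\mathbb E_t\log M_t\ge\eta\bar z_t-2\eta^2q_t.$$

*Summing over time.* From [3] and [4],

$$\mathbb Ew_{T+1}\le\frac1m+\eta\sum_t\mathbb E[w_t\bar z_t],\qquad\mathbb E\log(mw_{T+1})\ge\eta\sum_t\mathbb E[\bar z_t-2\eta q_t].$$

For $w>0$ we have $\theta_j\log(mw)\le\theta_j\log(m\theta_j)-\theta_j+w$. Apply this at $w=w_{T+1,j}$, take expectations and sum over $j$:

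$$\eta\sum_t\mathbb E\Big[\sum_j(\theta_j-w_{t,j})\bar z_{t,j}-2\eta\,\mathrm{Pen}_\theta(f_t)\Big]\le\mathrm{Ent}(\theta).$$

By Lemma 2,

$$\frac1T\sum_t\mathbb E\big[F(f_t)+(1-8\eta)\mathrm{Pen}_\theta(f_t)\big]\le F(f^\circ)+\mathrm{Pen}_\theta(f^\circ)+\frac{4\,\mathrm{Ent}(\theta)}{\eta T}.$$

Jensen's inequality proves the first claim.

*Approximate solutions.* If $f\in\mathcal C$ is optimal only up to $\delta$, then [2] holds with $-\delta$ on the left. Expand the quadratic penalty and use $q_j(f^\circ-f)\le4$. Lemma 2 then holds with the additional term $\delta/\tau+4\tau|w|$. For $\tau=\epsilon/(8(1+|w|))$ and $\delta=\epsilon\tau/2$, this term is at most $\epsilon$.

Finally, $1/3\le M_t\le3n$, which gives the stated bound on $|\log w_{t,j}|$. Since $q_j\le1$ on $\mathcal C$, rounding the weights passed to the solver can be absorbed into $\delta$. The point $0$ is strictly feasible, and exact minimizers lie in $\{F\le F(0)\}$. The ellipsoid method therefore reaches the required accuracy in polynomial time. $\square$

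### Proof of Theorem 2

(a) Let $h=\hat f-f^\circ$ and $g=\frac1T\sum_{t>T}\xi_t-f^\circ$. Then

$$F(\hat f)-F(f^\circ)=\|h\|^2-2\langle g,h\rangle,\qquad\mathrm{Pen}_\theta(\hat f)\ge\tfrac12\mathrm{Pen}_\theta(h)-\mathrm{Pen}_\theta(f^\circ).$$

Theorem 1 gives

$$\mathbb E\big[\|h\|^2+\tfrac14\mathrm{Pen}_\theta(h)-2\langle g,h\rangle\big]\le\tfrac32\mathrm{Pen}_\theta(f^\circ)+64\,\mathrm{Ent}(\theta)/T.$$

Let $\|\cdot\|_*$ be the Hilbert norm dual to $(\|\cdot\|^2+\mathrm{Pen}_\theta)^{1/2}$. Then

$$2\langle g,h\rangle\le\tfrac14\big(\|h\|^2+\mathrm{Pen}_\theta(h)\big)+4\|g\|_*^2.$$

By independence and Definition 2, $\mathbb E\|g\|_*^2\le\mathbb E\|\xi_1\|_*^2/T\le D(\theta)/T$. Therefore

$$\tfrac34\mathbb E\|h\|^2\le\tfrac32\mathrm{Pen}_\theta(f^\circ)+\big(4D(\theta)+64\,\mathrm{Ent}(\theta)\big)/T.$$

Substituting $T=l/2$ proves (a).

(b) Let $\hat R$ be the empirical loss on the last $T$ examples. Theorem 1 gives

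$$\mathbb E\big[\hat R(\hat\phi)+\tfrac12\Omega_\theta(\hat f)\big]\le R(\phi^\circ)+\Omega_\theta(f^\circ)+128\,\mathrm{Ent}(\theta)/l.$$

We use the contraction inequality of (Meir & Zhang, 2003). For independent fair signs $\sigma_t$, $\beta$-Lipschitz maps $\ell_t$, and arbitrary real functions $c$ and $u_t$,

$$\mathbb E\sup_f\Big[c(f)+\sum_t\sigma_t\ell_t(u_t(f))\Big]\le\mathbb E\sup_f\Big[c(f)+\beta\sum_t\sigma_tu_t(f)\Big].$$

Symmetrization followed by this inequality gives

$$\mathbb E\sup_f\big[R(\phi_f)-\hat R(\phi_f)-\tfrac12\Omega_\theta(f)\big]\le\mathbb E\sup_f\Big[\frac{2\beta}T\sum_{t>T}\sigma_t\phi_f(X_t)-\tfrac12\Omega_\theta(f)\Big]=\frac{2\beta^2\bar D(\theta)}T.$$

The equality holds because the last supremum is half a squared dual norm. Adding the two bounds proves (b). $\square$

### Proof of Corollaries 1 and 2

Let $Q$ and $\Sigma$ be the self-adjoint operators of the forms $\mathrm{Pen}_\omega(f)$ and $\|\phi_f\|_n^2$. Then $0\preceq\Sigma\preceq I$, $\operatorname{tr}\Sigma=N$, and $D(\kappa\omega)=\operatorname{tr}(\Sigma(I+\kappa Q)^{-1})$. By the min–max principle, $Q$ has at most $d$ eigenvalues below $\gamma$. Computing the trace in an eigenbasis of $Q$ gives

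$$[5]\qquad D(\kappa\omega)\le d+N/(\kappa\gamma).$$

Take $\kappa=\sqrt{N/(\gamma(\Lambda+l\epsilon))}$. Then $\kappa\le\sqrt{N/\gamma}$, so $\mathrm{Ent}(\kappa\omega)\le1+\kappa\Lambda$. Theorem 2(a) at $\theta=\kappa\omega$ proves Corollary 1.

In Corollary 2, (A1) holds and the target is $y$. Let $\omega$ be the given convex combination. Then $\mathrm{Pen}_\omega(y)=0$ and $Q=I-\sum_v\omega_vP_v$, so $\omega$ has a $(d,\gamma)$-gap. $\square$

### Proof of Theorem 3

The integer $k$ is large and fixed, and $r\to\infty$. Implied constants may depend on $k$ and $A$.

Both constructions have $V=2^kr$ views $v=(i,b)\in[r]\times\{\pm1\}^k$, with $\lambda_v=1$. The *group* of $v$ is $\alpha(v)=(b_ps_{p,i})_{p\le k}$. Each group contains exactly one view for each $i$. Let $\omega$ be uniform on the pairs of views in a common group. If $\Delta$ is the largest value of $\|f^{(v)}-f^{(v')}\|_n$ over these pairs, then

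$$[6]\qquad\Delta^2\lesssim r^2\,\mathrm{Pen}_\omega(f).$$

We specify each view as a Hilbert space of functions on the sample. Its kernel matrix is rational and can be computed in polynomial time without knowing $s$.

**Parts (a) and (b).**

*The problem.* The points are $(p,a)\in\{0,\dots,k\}\times[r]^k$. Let $U$ be the space of functions on $[r]^k$ with the mean-square norm. Write $a^{p\to i}$ for $a$ with coordinate $p$ replaced by $i$. For $h\in U$ and $v=(i,b)$, set

$$J_vh(0,a)=h(a),\qquad J_vh(p,a)=b_p\,h(a^{p\to i})/r\quad(p\ge1).$$

Then $J_v$ is injective and $\|J_vh\|_n\le\|h\|_U$. Let $\mathcal L_v=J_vU$, with $\|J_vh\|_v^2=2\|h\|_U^2-\|J_vh\|_n^2$. Thus $|J_vh|_v^2=2\|h\|_U^2$, and $N\le r^k$.

Let $y(0,a)=\chi(a)/2$, and let $y(p,a)=0$ for $p\ge1$. The normal equations give $S_vy=J_v\chi/(4(k+1))$. The function $J_v\chi$ depends on $v$ only through $\alpha(v)$. Hence

$$\mathrm{Pen}_\omega(f^\circ)=0,\qquad\phi^\circ(0,a)=\frac{\chi(a)}{4(k+1)}.$$

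*The gap.* Write $f^{(v)}=J_vh_v$. Restrict to the subspace where $\langle h_v,\chi\rangle_U=0$ for all $v$, which has codimension $V$. Fix a group, index its members by $i\in[r]$, and let $h$ be any one of its functions $h_i$.

The coordinates with $p=0$ give $\|h-h_i\|_U\le\sqrt{k+1}\,\Delta$ for every $i$. Consequently $\|J_ih-J_{i'}h\|_n\le3\sqrt{k+1}\,\Delta$ for all $i,i'$. The function $g=\chi h$ has mean zero, and for $p\ge1$,

$$|(J_ih-J_{i'}h)(p,a)|=|g(a^{p\to i})-g(a^{p\to i'})|/r.$$

For independent uniform $a,i,i'$, the Efron–Stein inequality gives

$$\|h\|_U^2=\operatorname{Var}g\le\tfrac12\sum_p\mathbb E\big(g(a^{p\to i})-g(a^{p\to i'})\big)^2\lesssim r^2\Delta^2.$$

By [6], $\omega$ has a $(V,\gamma)$-gap with $\gamma$ of order $r^{-4}$.

*The claimed bounds tend to zero.* Use (A2) with $\delta=\epsilon/8$, and take $l=\lceil r^{(1/2-\delta)k}\rceil-1$. The bound in (a) is $O(r^{6A-7\epsilon k/8})$.

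For (b), take $\theta=\kappa\omega$ with $\kappa=r^{k/(2-\epsilon)}$. By [5],

$$D(\theta)+1+|\theta|^{1-\epsilon}\lesssim r^{4+k(1-\epsilon)/(2-\epsilon)}\le r^{4+(1/2-\epsilon/4)k}.$$

The bound in (b) is thus $O(r^{2A+4-\epsilon k/8})$. Both bounds tend to zero when $k$ is large enough.

*The distinguisher.* To generate a labeled point, draw $p$ uniformly. If $p=0$, use the next XOR example. Otherwise, draw $a$ uniformly and use a fair sign as the label. Run the procedure on $l$ such points. Take an unused XOR example $(a,Y)$, and accept if $Y=\operatorname{sign}\hat\phi(0,a)$, with $\operatorname{sign}0=1$.

In the planted case the simulated sample has the required law. An error tending to zero implies that $\operatorname{sign}\hat\phi(0,a)=\chi(a)$ with probability $1-o(1)$. We then accept with probability $3/4-o(1)$. In the null case we accept with probability $1/2$. This contradicts (A2).

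**Part (c).**

*The problem.* Use (A2) with $\delta=1/4$. We receive $M=\lceil r^{k/4}\rceil$ examples $(a^c,Y^c)$. The points are $(c,p)\in[M]\times\{0,\dots,k\}$. For $v=(i,b)$, let $U_v$ be the space of functions $h$ such that

- $h(c,0)$ does not depend on $c$;
- $h(c,p)=b_p\,h(c,p-1)$ whenever $p\ge1$ and $a_p^c=i$.

Let $\tau=1/\lceil M^{1/8}\rceil$, and let $J$ multiply the coordinates with $p<k$ by $\tau$. Set $\mathcal L_v=JU_v$ and $\|\cdot\|_v=\|\cdot\|_n$, so that $S_v=P_v/2$. With $\rho=1/32$, let $y(c,k)=\rho\chi(a^c)$, and let $y(c,p)=0$ for $p<k$.

For each group $\alpha$, the function

$$h_\alpha(c,p)=\rho\Big(\prod_{p'\le k}\alpha_{p'}\Big)\prod_{p'\le p}\alpha_{p'}s_{p',a^c_{p'}}$$

lies in $U_v$ for every $v$ in that group. It satisfies $\|Jh_\alpha-y\|_n\le\tau$. Taking $f^{(v)}=\frac12Jh_{\alpha(v)}$, we obtain

$$\mathrm{Pen}_\omega(f)=0,\qquad\|f-f^\circ\|^2\le\tau^2/2,\qquad\|2\phi^\circ-y\|_n\le\tau.$$

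*The gap.* Now consider any tuple $(Jh_v)_v$ with $h_v(\cdot,0)=0$ for all $v$. This imposes at most $V$ linear constraints. Fix a group, let $h$ be one of its functions $h_i$, and put $u=\max_i|h-h_i|$ pointwise. Then $\|u\|_n^2\le r\Delta^2/\tau^2$.

The constraint on the member $i=a_p^c$ gives

$$|h(c,p)|\le|h(c,p-1)|+u(c,p)+u(c,p-1).$$

Since $h(c,0)=0$, it follows that $\|Jh\|_n^2\le\|h\|_n^2\le4(k+1)^2\|u\|_n^2$. By [6], $\omega$ has a $(V,\gamma)$-gap with $\gamma$ of order $\tau^2r^{-3}$.

Take $\theta=M^{5/8}\omega$ and $l=\lceil M^{7/8}\rceil$. By [5] and $N\le n$, we have $D(\theta)+1+\mathrm{Ent}(\theta)\lesssim r^3M^{5/8}$. The bound in (c) is therefore $O(r^{2A+3-k/16})$, which tends to zero for large $k$.

*The distinguisher.* A point may now be drawn several times, so we must simulate independent labels from a single $Y^c$. Let $\mu_\pm$ be the law of eight independent signs of mean $\pm\rho$. Their likelihood ratio is at most $(33/31)^8<3$, so $(3\mu_+-\mu_-)/2$ is a probability measure.

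For each $c$, draw a vector from this measure and multiply it by $Y^c$. In the planted case, when $\chi(a^c)=\pm1$, the result has law

$$\tfrac34\cdot\tfrac12(3\mu_\pm-\mu_\mp)+\tfrac14\cdot\tfrac12(3\mu_\mp-\mu_\pm)=\mu_\pm.$$

These vectors are independent given $s$ and $(a^c)_c$. Use their entries for successive draws of $(c,k)$, and use fair signs for all other labels. The probability that some $(c,k)$ is drawn nine times or more is at most $M(l/M)^9=o(1)$. The simulated sample is thus within $o(1)$ of the required law in total variation.

Run the procedure and choose $c$ uniformly. If $(c,k)$ was drawn, toss a fair coin. Otherwise, accept if $Y^c=\operatorname{sign}\hat\phi(c,k)$.

In the planted case, bound (c) gives $\mathbb E\|2\hat\phi-y\|_n^2\to0$ under the required law. Hence, with probability $1-o(1)$, the point was not drawn and $\operatorname{sign}\hat\phi(c,k)=\chi(a^c)$. The noise of an undrawn example is independent of the procedure's input, so we accept with probability $3/4-o(1)$. In the null case we accept with probability $1/2$. This contradicts (A2). $\square$
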